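# Minimax-Optimal Reinforcement Learning with Trajectory Feedback in Linear MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under trajectory feedback, an agent sees the states and actions of an episode, but only the noisy sum of its rewards. We determine the minimax regret of this problem in linear MDPs with unknown transitions, up to logarithmic factors, and attain it in polynomial time. With $d$ features, $A$ actions, horizon $H$, i.i.d. initial states, independent reward noise and a polynomially large number $K$ of episodes, the regret is $\tilde\Theta(\sqrt{dH^3K\min\{d,\log A\}})$. The previous bound was $\tilde O(\sqrt{d^5H^7K})$. Our lower bound holds even when the rewards are known, so per-step feedback does not improve the minimax rate. For polynomially many actions, we also improve the $\tilde O(d\sqrt{H^3K})$ bound for per-step feedback by a factor of $\sqrt d$. The upper bound extends to binary scores and to comparisons between trajectories.

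## 1 Introduction

Reinforcement Learning (RL) is often applied to tasks in which only the end result can be graded. Efroni, Merlis and Mannor (2021) modeled this by revealing one score per episode, the sum of its rewards. Their work raises two questions: how much regret does the missing information cost, and how much more must a tractable algorithm pay? Both matter most when the states are too numerous to list.

*(i) A software agent takes many steps to complete a task, and a reviewer grades the finished work. The agent almost never meets the same state twice.*

*(ii) A patient receives a sequence of treatments, and the outcome is assessed at the end. The state is a medical history, so learning has to go through features.*

We answer both questions for linear Markov Decision Processes (MDPs), which include tabular MDPs. Let $L=\min\{d,\log A\}$, and let the noise in the score be $\sigma$-sub-Gaussian. For large $K$, the minimax regret is
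$$\tilde\Theta\big((\sigma+\sqrt H)\,H\sqrt{dLK}\big),$$
and a polynomial-time algorithm attains it. Independent per-step noise gives $\sigma\le\sqrt H$. In that case neither the weaker feedback nor tractability costs more than logarithmic factors in the leading term.

Section 2 sets up the model. Section 3 shows that a Gaussian perturbation can represent the least-squares error without being inflated by the dimension. Trajectory feedback does not identify the rewards, or even the value functions, and this obstructs the variance-weighted methods behind optimal rates. Section 4 therefore builds a low-regret warm-up that learns the rewards up to potential-based shaping. Section 5 presents the main algorithm, and Section 6 the lower bound. Table 1 compares the results with earlier ones.

| Result | Model | Feedback | Regret |
|---|---|---|---|
| Efroni et al. (2021) | tabular, time-independent | trajectory | $\tilde O(\sqrt{S^4A^3H^3K})$ |
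| Zhang et al. (2025) | tabular | trajectory | $\tilde O(\sqrt{SAH^3K})$ |
| Cassel et al. (2024) | linear | trajectory | $\tilde O(\sqrt{d^5H^7K})$ |
| He et al. (2023) | linear | per step | $\tilde O(\sqrt{d^2H^3K})$ |
| **Theorem 7** | linear | trajectory | $\tilde O(\sqrt{dLH^3K})$ |
| **Theorem 9** | linear | known rewards | $\Omega(\sqrt{dLH^3K})$ |

*Table 1: Leading terms for $\sigma\le\sqrt H$. A tabular MDP with $S$ states has $d=SA$.*

## 2 Notations and Definitions

We consider a linear MDP (Jin et al., 2020) with a measurable state space, $A\ge2$ actions and horizon $H$. A known map $\phi$ sends state-action pairs into the unit ball of $\mathbb R^d$. For every step $h$ and bounded function $f$,
$$r_h(s,a)=\phi(s,a)^T\theta_h\in[0,1],\qquad P_hf(s,a):=\mathbb E[f(s_{h+1})\mid s_h=s,a_h=a]=\phi(s,a)^T\mu_h(f).\tag{1}$$
The unknown parameters satisfy $\|\theta_h\|_2\le\sqrt d$ and $\|\mu_h(f)\|_2\le\sqrt d\|f\|_\infty$. Initial states are i.i.d. from an unknown distribution $\nu_1$.

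Let $\theta=(\theta_h)_{h\le H}$. The feature vector of a trajectory is $x=(\phi(s_h,a_h))_{h\le H}\in\mathbb R^{dH}$. Its mean under a policy $\pi$ is $x_\pi$, so the value of $\pi$ is $x_\pi^T\theta$.

**Interaction Model.** In episode $k$ the agent plays $\pi_k$ and observes the trajectory and the score
$$y_k=x_k^T\theta+\eta_k .$$
The noise is drawn afresh from a centered $\sigma$-sub-Gaussian law, which may depend on the current trajectory. By increasing $\sigma$, we assume $\sigma\ge\sqrt H$. The regret is $\mathrm R(K)=\sum_{k\le K}(\sup_\pi x_\pi^T\theta-x_{\pi_k}^T\theta)$.

**Notations.** We write $\|u\|_B=\sqrt{u^TBu}$ and $M=K^{1/120}$. The symbol $\mathsf p$ denotes a quantity bounded by $(2dH\sigma\log K)^{c}$ for an absolute constant $c$, and its value may change between occurrences.

The upper bounds assume $K\ge(2dH\sigma)^{C}$, where the absolute constant $C$ is large enough that every occurrence satisfies $\mathsf p\le\sqrt M$. "With high probability" (w.h.p.) means with probability at least $1-K^{-9}$.

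A function class is *simple* if it has a $K^{-10}$-cover in the supremum norm of size $e^{\mathsf p}$. Every class used below is a Hölder-continuous image of $\mathsf p$ parameters of size polynomial in $K$, and is therefore simple.

## 3 From Trajectory Feedback to Gaussian Perturbations

The usual analysis of Thompson Sampling (TS) inflates the perturbation by the square root of the dimension (Agrawal and Goyal, 2013). This is unnecessary when the trajectories are collected without looking at their scores.

**Proposition 1 (Gaussian Comparison).** *Let $\eta_1,\dots,\eta_n$ be independent, centered and $\sigma$-sub-Gaussian, and let $c_k$ be fixed vectors with $\sum_kc_kc_k^T\preceq B^{-1}$. Let $z=\sum_kc_k\eta_k+u$, where $u$ is any random vector with $\|u\|_B\le\sigma$. For every convex Lipschitz $F$ and every $0\prec B'\preceq B$,*
$$\mathbb E[F(z)+F(-z)]\le2\,\mathbb EF(\xi),\qquad\xi\sim\mathcal N(0,100\sigma^2B'^{-1}).$$

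*Proof.* Let $\eta$ be centered and $1$-sub-Gaussian, and let $\gamma$ be standard normal. For $t\ge0$,
$$\mathbb E(\eta-t)^+\le\sqrt{\pi/2}\,e^{-t^2/2}\le\mathbb E[4\gamma\mathbb 1(\gamma>t)]\le\mathbb E(5\gamma-t)^+ .$$
The same holds for $-\eta$, and the means agree. Hence $\mathbb Ef(\eta)\le\mathbb Ef(5\gamma)$ for convex $f$. By Jensen's inequality, enlarging the covariance of a centered Gaussian can only increase $\mathbb EF$.

Replacing the $\eta_k$ one at a time gives $\mathbb EF(\pm2\sum_kc_k\eta_k)\le\mathbb EF(\xi)$. For each fixed $u$ we have $uu^T\preceq\sigma^2B^{-1}$, so taking $\eta$ to be a random sign gives $\frac12F(2u)+\frac12F(-2u)\le\mathbb EF(\xi)$. Finally, $F(\pm z)\le\frac12F(\pm2\sum_kc_k\eta_k)+\frac12F(\pm2u)$. ∎

A policy that is optimized against $\xi$ cannot exploit it much, however many states there are.

**Lemma 2 (Domination).** *There are probability measures $\nu_h$ such that, under every policy, the law of $s_h$ is at most $2d\,\nu_h$. Moreover, let $\xi\sim\mathcal N(0,\Sigma)$, let $x$ be generated by a policy that depends on $\xi$, and let $x'$ be fixed. Then w.h.p.*
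$$|(x-x')^T\xi|\le O\big(\sqrt{H(L+\log K)}\big)\,\|x-x'\|_\Sigma .$$

*Proof.* Choose pairs $(s^i,a^i)$ whose features form a basis of the span of $\phi$ with at least half the largest possible volume. By Cramer's rule, every feature has coefficients in $[-2,2]$ in this basis. So $P_{h-1}(\cdot\mid s,a)\le2d\,\nu_h$, where $\nu_h$ is the average of the measures $P_{h-1}(\cdot\mid s^i,a^i)$.

The law of a trajectory under any policy is therefore at most $(2dA)^H$ times $\bigotimes_h(\nu_h\otimes\mathrm{Unif})$. This measure does not depend on $\xi$, so
$$\Pr\{|(x-x')^T\xi|>t\|x-x'\|_\Sigma\}\le2(2dA)^He^{-t^2/2}.$$
This proves the case $L=\log A$. For $L=d$, use Cauchy–Schwarz and the fact that $\|\xi\|_{\Sigma^{-1}}=O(\sqrt{dH+\log K})$ w.h.p. ∎

## 4 Learning the Reward up to Shaping

Fix an action $a_0$. For a reward parameter $z\in\mathbb R^{dH}$, let $U^z_h(s)$ be the value of playing $a_0$ from step $h$ on, and define
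$$\mathrm{Adv}^z_h(s,a)=\phi(s,a)^Tz_h+P_hU^z_{h+1}(s,a)-U^z_h(s).$$

The *continuation* of $(h,s,a)$ is the rest of the trajectory when $a_0$ is played from step $h+1$ on. Its feature vector, with zeros in the first $h$ blocks, is $x_{>h}$. For a function $f$ of the continuation, $P_hf(s,a)$ and $\mathbb V_hf(s,a)$ denote its mean and variance. Conditioning on $s_{h+1}$ shows that (1) extends to such $f$.

Given action sets $\mathcal A_h(s)$, a policy is *allowed* if it respects them. Given sets $Z_h$, a state is *known* at step $h$ if it lies in $Z_h$.

**Lemma 3 (Search).** *Let $p\in[K^{-1/2},1]$. There is a polynomial-time procedure that plays allowed policies for at most $\lceil M^3/p\rceil$ episodes and stops on reaching an unknown state. If some allowed policy reaches an unknown state with probability greater than $p$, then w.h.p. the procedure reaches one.*

We define the known states through the quadratic features
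$$\psi(s,a)=(\bar\phi,\ \bar\phi\otimes\bar\phi),\qquad\bar\phi=(\phi(s,a),\phi(s,a_0)).$$

> **Algorithm 1: Explore$(\mathcal A,\alpha,p)$**
>
> **Initialize:** $\Gamma_h=I$ for all $h$. Then repeat:
> 1. Set $Z_h=\{s:\|\psi(s,a)\|_{\Gamma_h^{-1}}\le\alpha\text{ for all }a\}$.
> 2. Run Search from scratch. If it finds no unknown state, stop.
> 3. At the unknown state $s$, found at step $h$, pick $a$ with $\|\psi(s,a)\|_{\Gamma_h^{-1}}>\alpha$. Add $\psi(s,a)\psi(s,a)^T$ to $\Gamma_h$.
> 4. Draw a fair sign $\epsilon$. Play $a$ if $\epsilon=1$ and $a_0$ otherwise. Finish the episode with $a_0$.

We call an episode that reaches step 4 a *probe*. For probe $i$, let $\phi_i=\phi(s,a)$ and $\psi_i=\psi(s,a)$ refer to the pair picked in step 3, and let $f_i$ be the value of $f$ on the realized continuation. Define
$$\tilde B=I+\sum_ix_ix_i^T,\qquad\tilde\theta=\tilde B^{-1}\sum_ix_iy_i .$$
Using only the probes at step $h$, define
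$$\tilde\Lambda_h=I+\sum_i\phi_i\phi_i^T,\qquad\tilde\mu_h(f)=\tilde\Lambda_h^{-1}\sum_i\phi_i(1+\epsilon_i)f_i,\qquad\tilde P_hf=\phi^T\tilde\mu_h(f).$$

**Lemma 4 (What the Probes Reveal).** *For $\alpha\in[M^{-18},1]$, Explore makes at most $\mathsf p/\alpha^2$ probes. At termination, $\|\phi(s,a)\|_{\tilde\Lambda_h^{-1}}\le\alpha$ at known states, and w.h.p.:*

*(a) Every allowed policy reaches an unknown state with probability at most $p$.*

*(b) $\|\tilde\theta-\theta\|_{\tilde B}\le\mathsf p$.*

*(c) Fix a simple class, determined by $Z$ and $\mathcal A$, of functions bounded by $R\in[1,M^2]$. All its members satisfy $\|\tilde\mu_h(f)-\mu_h(f)\|_{\tilde\Lambda_h}\le\mathsf pR$.*

*(d) For all $z$, all $s\in Z_h$ and all $a$,*
$$\mathrm{Adv}^z_h(s,a)^2+\mathbb V_h(z^Tx_{>h})(s,a)\le\mathsf p\,\alpha\|z\|^2_{\tilde B}.$$

Part (d) is the key property. An error $z$ in the reward may change values by a large amount. However, it hardly changes advantages or conditional variances.

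We need $p=K^{-1/2}$, which takes more than $\sqrt K$ episodes. To make these episodes cheap, we first remove clearly bad actions. The **warm-up** has three steps:

1. Run Explore with all actions and $\alpha=p=M^{-18}$.
2. Prune the actions by the rule in Appendix A.3, obtaining sets $\mathcal A_h(s)$.
3. Run Explore$(\mathcal A,M^{-6},K^{-1/2})$.

**Lemma 5 (Cost of the Warm-Up).** *The warm-up has expected regret $O(\sqrt K)$, and w.h.p. some optimal policy is allowed.*

The proofs are in Appendix A. Outside that appendix, $Z$ and all symbols with a tilde refer to the second call of Explore.

## 5 Phased UCBVI-TS for Linear MDPs

### 5.1 Planning in the Truncated MDP

Let $\Pi$ contain the policies that follow an allowed Markov rule until the first unknown state, and play $a_0$ from then on. The steps before that state are *controlled*. For functions $b_h$, let $b(\pi)$ be the expected sum of $b_h(s_h,a_h)$ over the controlled steps.

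The *successor* $\omega$ of a controlled step $h$ is $s_{h+1}$ if $h<H$ and this state is known. Otherwise it is the *tail* $x_{>h}$, which we treat as a terminal state. Given operators $\hat P_h$, a parameter $\vartheta$ and bonuses $b_h$, the routine $\mathrm{Plan}(\hat P,\vartheta,b)$ computes
$$\hat V_h(\omega)=\vartheta^T\omega\ \text{ on tails},\qquad\hat V_h(s)=\max_{a\in\mathcal A_h(s)}\{\phi^T\vartheta_h+b_h+\hat P_h\hat V_{h+1}\}(s,a)\ \text{ on }Z_h,$$
and returns the greedy policy in $\Pi$.

Let $V^\circ$ and $\pi^\circ$ be the output of $\mathrm{Plan}(P,\theta,0)$, and let $\tilde V$ be the values of $\mathrm{Plan}(\tilde P,\tilde\theta,0)$. Our regression weights are
$$v_h=H+\big[\tilde P_h(\tilde V_{h+1}^2)-(\tilde P_h\tilde V_{h+1})^2\big]^+ .$$

### 5.2 The Algorithm and its Regret

Like the UCBVI-TS algorithm of Efroni et al. (2021), Algorithm 2 uses noise to explore the reward and a bonus to explore the transitions. It differs in keeping both estimates frozen during a phase. It also replays each policy, to obtain independent transition samples.

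> **Algorithm 2: Phased UCBVI-TS**
>
> **Require:** $K$, $\sigma$, $\beta=20\sqrt{L+\log K}$.
>
> **Initialize:** run the warm-up. Set $\hat\theta^0=\tilde\theta$, $\hat P^0=\tilde P$ and $\bar\Lambda^0_h=M^{-6}\tilde\Lambda_h$.
>
> For $j=1,2,\dots$, until $K$ episodes have been played:
> 1. Set $B=M^{-2}\tilde B$ and $\Lambda_h=\bar\Lambda^0_h$.
> 2. For $k=1,\dots,2^j$:
>    - Draw $\xi_k\sim\mathcal N(0,100\sigma^2B^{-1})$ and set $b_{k,h}=2\beta\|\phi\|_{\Lambda_h^{-1}}$.
>    - Play $\pi_k=\mathrm{Plan}(\hat P^{j-1},\ \hat\theta^{j-1}+24\xi_k,\ 24b_k)$.
>    - Add $x_kx_k^T$ to $B$. At each controlled step $h$, add $\phi\phi^T/v_h$ to $\Lambda_h$.
> 3. Set $\hat\theta^j=B^{-1}(M^{-2}\tilde B\tilde\theta+\sum_kx_ky_k)$.
> 4. Play $\pi_1,\dots,\pi_{2^j}$ once more. From the controlled steps $h$ of these replays, set
> $$\bar\Lambda^j_h=\bar\Lambda^0_h+\sum_i\frac{\phi_i\phi_i^T}{v_i},\qquad\hat P^j_hf=\phi^T(\bar\Lambda^j_h)^{-1}\Big(\bar\Lambda^0_h\tilde\mu_h(f)+\sum_i\frac{\phi_if(\omega_i)}{v_i}\Big).$$

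Call $(\vartheta,b)$ *admissible* if $\|\vartheta-\theta\|_{\tilde B}\le M^{3/2}$ and $b_h=\|\phi\|_{N_h}$, where $0\preceq N_h\preceq KI$ and $b_h\le M^{-2}$ at known states. Define $T_{j,h}=\beta\|\phi\|_{(\bar\Lambda^j_h)^{-1}}$.

**Lemma 6 (Planning Error).** *W.h.p., $\mathbb V_hV^\circ_{h+1}\le v_h\le\mathbb V_hV^\circ_{h+1}+2H$ at known states, and the following holds for every $j$ and every admissible $(\vartheta,b)$. The policy $\mathrm{Plan}(\hat P^j,\vartheta,b)$ maximizes $x_\pi^T\vartheta+b(\pi)+e(\pi)$ over $\Pi$, for some $e$ with*
$$|e(\pi)|\le T_j(\pi)+1/K\qquad\text{for all }\pi\in\Pi.$$

The radius $\beta$ contains no covering number. By Lemma 4(d), every value function that the planner meets differs from the single function $V^\circ$ by a term of tiny conditional variance.

**Theorem 7 (Phased UCBVI-TS Performance Guarantee).** *Algorithm 2 uses $\mathrm{poly}(d,H,A,K)$ arithmetic operations and feature evaluations. There is an absolute constant $C$ such that, for all $K\ge(2dH\sigma)^C$,*
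$$\mathbb E\,\mathrm R(K)\le O\Big(\sigma H\sqrt{dK\,(\min\{d,\log A\}+\log K)\log K}\Big).$$

*Proof sketch.* Suppose that the frozen estimates evaluate each policy to within $\varepsilon_{j-1}$ plus half of its gap, up to a common shift. Then $\pi_k$ nearly maximizes perturbation plus bonus, minus a small multiple of the gap. Lemma 2 and the elliptical potential bound the perturbations and bonuses that are actually collected. This bounds the maximum over all policies. Proposition 1 and Lemma 6 then bound the error of the next estimates, giving
$$\mathbb E\varepsilon_j\le\tfrac14\mathbb E\varepsilon_{j-1}+\tilde O\big(\sigma H\sqrt{dL/2^j}\big)$$
up to lower-order terms. The full proof is in Appendix B. ∎

### 5.3 Binary Scores and Comparisons

Suppose now that
$$y_k=g\big((x_k-x_{\rm ref})^T\theta\big)+\eta_k.\tag{2}$$
The link $g$ is known, $g'\ge1$, and $g'$ is bounded by $\sigma$ and $\sigma$-Lipschitz. The vector $x_{\rm ref}$ is either zero or the feature vector of a fixed reference trajectory.

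After rescaling $y$ and extending the link linearly outside $[-H,H]$, this covers logistic pass/fail scores and Bradley–Terry comparisons with the reference. The regret is still measured in the additive reward.

**Theorem 8 (Generalized Linear Feedback).** *Under (2), Theorem 7 holds with the estimator of Appendix C in place of least squares.*

## 6 A Matching Lower Bound

**Theorem 9.** *Let $d\ge4$, $A\ge2$, $H\ge2$, $\sigma\ge\sqrt H$ and $K\ge\sigma^2d^2$. For every algorithm:*

*(a) Some linear MDP with known transitions and $\mathcal N(0,\sigma^2)$ score noise forces $\mathbb E\,\mathrm R(K)=\Omega(\sigma H\sqrt{dLK})$.*

*(b) Some linear MDP with known deterministic rewards forces $\mathbb E\,\mathrm R(K)=\Omega(\sqrt{dLH^3K})$.*

The proof is in Appendix D.

## 7 Discussion and Conclusions

Theorems 7 and 9 determine the minimax regret in $d$, $A$, $H$, $K$ and $\sigma$, up to a factor of $\log K$. In the leading term, trajectory feedback is harder than standard RL only when the score is noisier than a sum of independent bounded rewards.

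For trajectory feedback, the closest works are Cassel et al. (2024), who gave efficient algorithms for linear MDPs, and Zhang et al. (2025), who found the asymptotic tabular rate. Taking $d=SA$ recovers the latter rate in polynomial time. Adversarial losses were studied by Lancewicki and Mansour (2025), and in linear MDPs by Liu, Wei and Zhou (2026), whose bound is optimal in $K$. Chatterji et al. (2021) studied binary scores, and Wu and Sun (2024) used randomization for preferences.

For per-step feedback, He et al. (2023) and Agarwal, Jin and Zhang (2023) obtained $\tilde O(d\sqrt{H^3K})$. The matching construction of Zhou, Gu and Szepesvári (2021), which Theorem 9(b) adapts, uses exponentially many actions. Theorem 7 shows that this is necessary, up to logarithmic factors, when initial states are i.i.d. and $K$ is large.

Several of our tools come from earlier work.

- Search is a variant of the first-order exploration of Wagenmaker et al. (2022a,b). It uses weights as in Zhou and Gu (2022) and monotone, rarely updated values as in He et al. (2023). Sherman et al. (2024) also begin with a warm-up.
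- Shaping is due to Ng, Harada and Russell (1999). Jia, Rakhlin and Xie (2025) connected advantages to outcome feedback.
- Lemma 2 uses barycentric spanners (Awerbuch and Kleinberg, 2008), which Huang, Chen and Jiang (2023) applied to low-rank MDPs. It replaces a tabular union bound over trajectories.
- Separating the design from the noise goes back to Auer (2002), and our recursion resembles that of Simchi-Levi and Xu (2022). For linear bandits, Wagenmaker, Katz-Samuels and Jamieson (2021) used Gaussian widths for design, and Gopalan (2026) obtained the optimal rate by randomized sampling.

The result has limitations. It bounds the expected regret, and the polynomial threshold on $K$ has a very high degree, which we did not optimize. It does not settle the horizon dependence for time-independent MDPs.

Unlike Efroni et al. (2021) and He et al. (2023), we also assume i.i.d. initial states. Some restriction of this kind is needed: for $H=1$, $A\le d$ and adaptively chosen action sets, Jin (2026) shows that the rate is $A^{1/4}\sqrt{dK}$ up to logarithms. The optimal rate for adaptive initial states and longer horizons remains open.

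## A Analysis of the Warm-Up

The concentration tools are collected in Appendix E. Each is applied with failure probability at most $K^{-15}$, which leaves room for all union bounds.

### A.1 Proof of Lemma 3

**The procedure.** Let $N=\lceil M^3/p\rceil$. Start with $\Lambda_h=I$ and $q_h\equiv1$. Let $W_{H+1}=0$. Let $W_h(s)=\max_{a\in\mathcal A_h(s)}q_h(s,a)$ on $Z_h$, and $W_h(s)=1$ elsewhere.

Act greedily with respect to $q$. At each step, add $\phi\phi^T/v$ to $\Lambda_h$, where
$$v=\max\{q_h(s,a),\ \|\phi\|_{\Lambda_h^{-1}},\ 1/N\}.$$
Before the first episode, and whenever some $\det\Lambda_h$ has doubled since the last update, set for $h=H,\dots,1$
$$q_h\leftarrow\min\Big\{q_h,\ \Big[\phi^T\Lambda_h^{-1}\sum_i\frac{\phi_iW_{h+1}(s'_i)}{v_i}+M\|\phi\|_{\Lambda_h^{-1}}\Big]^+\Big\}.$$
Here $i$ ranges over the earlier samples at step $h$, and $s'_i$ is the next state. There are at most $\mathsf p$ updates, so all $W_h$ lie in a fixed simple class.

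**Optimism.** We claim that w.h.p., at the start of every episode,
$$P_hW_{h+1}\le q_h\le P_hW_{h+1}+3M\|\phi\|_{\Lambda_h^{-1}}.\tag{3}$$
Suppose that this has held so far. Since $W_{h+1}\in[0,1]$ only decreases, its current version satisfies $\mathbb V_hW_{h+1}\le P_hW_{h+1}\le v_i$ at every earlier sample. By Lemma 12 with $R=\rho=1$, the regression has error at most $\mathsf p\|\phi\|_{\Lambda_h^{-1}}\le M\|\phi\|_{\Lambda_h^{-1}}$. This gives (3) at an update, with $2M$ in place of $3M$. Lemma 10(c) gives (3) between updates. In particular, backward induction yields $\mathbb E_{s\sim\nu_1}W_1(s)>p$.

**Progress.** Let $\ell_h=\|\phi\|^2_{\Lambda_h^{-1}}/v\le1$. If $v=\|\phi\|_{\Lambda_h^{-1}}$, the last term of (3) equals $3M\ell_h$. Otherwise $v\le q_h+1/N$, and that term is
$$3M\sqrt{\ell_hv}\le\frac{q_h+1/N}{2H}+5HM^2\ell_h .$$
Thus, for the greedy action at a known state,
$$\big(1-\tfrac1{2H}\big)W_h\le P_hW_{h+1}+\tfrac1{2HN}+5HM^2\ell_h .$$

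Let $X=\mathbb 1(\text{an unknown state is reached})+5HM^2\sum_h\ell_h$, where the sum stops at that state. Unrolling gives $p\le2\mathbb E[X\mid\text{past}]+1/N$ in each episode.

If all $N$ episodes avoid unknown states, Lemma 10(b) bounds the sum of the $X$'s by $\mathsf pM^2$. Since $X\le6H^2M^2$, Lemma 11 gives $Np\le\mathsf pM^2<M^3$, a contradiction. ∎

### A.2 Proof of Lemma 4

Each probe multiplies some $\det\Gamma_h$ by more than $1+\alpha^2$. After $n$ probes, $\det\Gamma_h\le(1+6n)^{6d^2}$. Hence $n\le\mathsf p/\alpha^2$. The matrix $\tilde\Lambda_h$ is the principal submatrix of $\Gamma_h$ that corresponds to $\phi(s,a)$, so $\|\phi\|_{\tilde\Lambda_h^{-1}}\le\|\psi\|_{\Gamma_h^{-1}}$. Part (a) follows from Lemma 3, and part (b) from Lemma 10(a).

Let $\mathcal G$ contain everything up to the end of the call, except the signs, continuations and scores of its probes. Explore never uses these for a decision. Hence $Z$ and the probed pairs are $\mathcal G$-measurable, and given $\mathcal G$ the probes continue independently. Since $\mathbb E[(1+\epsilon_i)f_i\mid\mathcal G]=\phi_i^T\mu_h(f)$, Lemma 12 with $v_i=1$ and $\rho=2R$ gives (c).

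For (d), denote the left side by $D_z(s,a)\ge0$. By (1), both $\mathrm{Adv}^z_h$ and the first two moments of $z^Tx_{>h}$ are linear in $\bar\phi$. So $D_z=\psi^Tw$ for some $w$ with $\|w\|_2\le\mathsf p\|z\|_2^2$. At a known state,
$$D_z(s,a)\le\alpha\|w\|_{\Gamma_h}\le\alpha\Big(\|w\|_2+\sum_iD_z(s_i,a_i)\Big).$$
Conditioning on the sign of probe $i$ gives
$$\mathbb E[(x_i^Tz)^2\mid\mathcal G]\ge\mathrm{Var}(x_i^Tz\mid\mathcal G)\ge\tfrac14D_z(s_i,a_i).$$
Lemma 11, applied over a $K^{-10}$-net of the unit sphere, shows that for all $z$,
$$\sum_i\mathbb E[(x_i^Tz)^2\mid\mathcal G]\le2\sum_i(x_i^Tz)^2+\mathsf p\|z\|_2^2 .$$
Combining the three displays proves (d). ∎

### A.3 The Pruning Rule and the Proof of Lemma 5

Here all quantities come from the first call, so $\alpha=p=M^{-18}$. Define
$$\widehat{\mathrm{Adv}}_h=\psi^T\Gamma_h^{-1}\sum_i2\epsilon_i\psi_i\,x_i^T\tilde\theta .$$
With $\theta$ in place of $\tilde\theta$, the targets are bounded and independent given $\mathcal G$. Their means are $\mathrm{Adv}^\theta_h(s_i,a_i)$, which is linear in $\psi_i$. Lemma 10(a) then bounds the error at known states by $\mathsf p\alpha$. Using $\tilde\theta$ adds at most $2\alpha\|\tilde\theta-\theta\|_{\tilde B}\le\mathsf p\alpha$.

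**The rule.** Set $W^\pm_{H+1}=0$. On $Z_h$, let
$$q^\pm_h=\widehat{\mathrm{Adv}}_h+\tilde P_hW^\pm_{h+1}\pm M\alpha,$$
and let $W_h^\pm$ be $\max_aq_h^\pm$ clipped to $[0,H]$. Off $Z_h$, set $W_h^+=H$ and $W_h^-=0$. At a known state, keep the actions with $q_h^+(s,a)\ge W_h^-(s)$. At an unknown state, or if no action qualifies, keep all actions.

**Analysis.** Let $V^*$ be the optimal value function. Put $W^*=V^*-U^\theta\in[0,H]$ and $q_h^*=\mathrm{Adv}^\theta_h+P_hW^*_{h+1}$. The gap of an action is $W^*_h-q^*_h$. Lemma 4(c) and backward induction give $W^-\le W^*\le W^+$ and, at known states,
$$q_h^-\le q_h^*\le q_h^+,\qquad q_h^+-q_h^-\le P_h(W^+_{h+1}-W^-_{h+1})+4M\alpha .$$
So every optimal action is kept.

Let $u_h(s)$ be the largest probability of reaching an unknown state from $(h,s)$. By induction, $W_h^+-W_h^-$ and $q_h^+-q_h^-$ are at most $Hu_h+4M\alpha(H-h+1)$. A kept action therefore has gap at most $2Hu_h+8HM\alpha$. Concatenating policies in Lemma 4(a) gives $\mathbb E_\pi u_h(s_h)\le p$ for every $\pi$. Hence every allowed policy is suboptimal by at most $2H^2p+8H^2M\alpha\le M^{-16}$.

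The first call lasts at most $\mathsf pM^{57}$ episodes, and so costs at most $\sqrt K$. The second lasts at most $M^{16}\sqrt K$ episodes and departs from allowed policies only in its $\mathsf pM^{12}$ probes. It costs $O(\sqrt K)$ in expectation. ∎

## B Analysis of Phased UCBVI-TS

### B.1 Proof of Lemma 6

Condition on a warm-up for which Lemma 4 holds. Fix $j$ and $h$, and write $\bar\Lambda=\bar\Lambda_h^j$. At known states, $\|\phi\|_{(\bar\Lambda^0_h)^{-1}}\le M^{-3}$.

Let $S(f)=\sum_i\phi_i(f(\omega_i)-P_hf(s_i,a_i))/v_i$, summed over the replays. Then
$$(\hat P^j_h-P_h)f=\phi^T\bar\Lambda^{-1}\Big[\bar\Lambda^0_h(\tilde\mu_h(f)-\mu_h(f))+S(f-V^\circ_{h+1})+S(V^\circ_{h+1})\Big].\tag{4}$$
Steps 1 and 2 assume $\mathbb V_hV^\circ_{h+1}\le v_h$. This is not needed for $j=0$, where $S=0$, and Step 3 derives it from that case.

**Step 1: the three terms.** Let $\mathcal F$ contain the functions that equal $\vartheta^T\omega$ on tails and $\max_{a\in\mathcal A_{h+1}(s)}\{\phi^Tw+\|\phi\|_N\}$ on $Z_{h+1}$, have parameters of norm at most $K$, and are bounded by $M^2$. This class is simple. Call $f\in\mathcal F$ *close* if $\mathbb V_h(f-V^\circ_{h+1})\le M^{-2}$ at all known states.

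For close $f$, each of the first two terms in the bracket of (4) has $\bar\Lambda^{-1}$-norm at most $\mathsf p/M\le1$. For the first, this is Lemma 4(c). For the second, it is Lemma 12 with $R=2M^2$ and $\rho=2/M$.

For the third term, condition on the replayed policies and on every replay up to its action at step $h$. Then $\bar\Lambda$ is fixed and the $\omega_i$ are independent. For a fixed $u$ with $\|u\|_{\bar\Lambda^{-1}}=1$, the sum $u^T\bar\Lambda^{-1}S(V^\circ_{h+1})$ has variance at most $1$ and summands bounded by $M^{-3}$. By Freedman's inequality, for $t\le M$,
$$\Pr\{|u^T\bar\Lambda^{-1}S(V^\circ_{h+1})|>2\sqrt t\}\le2e^{-t}.$$
A $\frac12$-net then gives $\|S(V^\circ_{h+1})\|_{\bar\Lambda^{-1}}\le4\sqrt{2d+20\log K}$ w.h.p.

Call $s$ *bad* if $|\phi^T\bar\Lambda^{-1}S(V^\circ_{h+1})|>(\beta-2)\|\phi\|_{\bar\Lambda^{-1}}$ for some action. If $L=d$, no state is bad. If $L=\log A$, a fixed state is bad with probability at most $2K^{-20}$. By Markov's inequality, w.h.p. the bad states have $\nu_h$-measure at most $K^{-2}$.

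Consequently, for all close $f$ and all known $s$,
$$|(\hat P^j_h-P_h)f|\le\mathsf pM^{-3}\le M^{-2},\qquad|(\hat P^j_h-P_h)f|\le T_{j,h}\ \text{ unless }s\text{ is bad}.\tag{5}$$
The coefficient vector of $\hat P^j_hf$ has norm at most $\mathsf pM^3$.

**Step 2: the planner's values are close.** Let $z=\vartheta-\theta$ and $e_h=(\hat P^j_h-P_h)\hat V_{h+1}$. Then $\hat V$ is the exact optimal value under the true transitions, with rewards $\phi^T\vartheta_h+b_h+e_h$ and terminal payoff $\vartheta^T\omega$.

Extend $U^z$ to tails by $U^z(\omega)=z^T\omega$. Subtracting $U^z$ from the Bellman equations shows that $\hat V-U^z$ is the optimal value for the rewards $r_h+\mathrm{Adv}^z_h+b_h+e_h$ and terminal payoff $\theta^T\omega$.

Suppose that $|e_{h'}|\le M^{-2}$ at known states for all $h'>h$. Lemma 4(d) gives $|\mathrm{Adv}^z|\le\mathsf pM^{-3/2}$ there, so
$$\|\hat V_{h+1}-U^z_{h+1}-V^\circ_{h+1}\|_\infty\le\mathsf pM^{-3/2}.\tag{6}$$
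Since $U^z_{h+1}(\omega)=\mathbb E[z^Tx_{>h}\mid\omega]$, Lemma 4(d) also gives $\mathbb V_hU^z_{h+1}\le\mathsf pM^{-3}$. Moreover, $\|U^z\|_\infty\le\sqrt H\|z\|_2\le\sqrt HM^{3/2}$.

Thus $\hat V_{h+1}$ is in $\mathcal F$ and is close, and (5) continues the induction. By Lemma 2, any policy meets a bad state with probability at most $2dH/K^2$. Hence $|e(\pi)|\le T_j(\pi)+1/K$.

**Step 3: the weights.** Apply Step 2 with $j=0$, $\vartheta=\tilde\theta$ and $b=0$. The function $\tilde V_{h+1}$ is close, and (6) with Lemma 4(b) gives $\|\tilde V_{h+1}\|_\infty\le\mathsf p$.

Apply Lemma 4(c) to the members of $\mathcal F$ with this bound and to their squares. The bracket in the definition of $v_h$ is then within $\mathsf pM^{-6}$ of $\mathbb V_h\tilde V_{h+1}$. This variance is within $\mathsf p/M$ of $\mathbb V_hV^\circ_{h+1}$, which proves the claim on $v_h$. ∎

### B.2 The Good Event

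Condition on a successful warm-up. Let $z_j=\hat\theta^j-\theta$, and let $B$ and $\Lambda_h$ be the matrices at the end of step 2 of phase $j$. The good event consists of Lemma 6, Lemma 2 for every episode, and two further statements.

*(i) All inputs to Plan are admissible.* We have
$$z_j=B^{-1}\sum_kx_k\eta_k+u,\qquad\|u\|_B\le M^{-1}\|\tilde\theta-\theta\|_{\tilde B}\le1.\tag{7}$$
Lemma 10(a) and a Gaussian tail bound show that $z_j$ and $\xi_k$ have $(M^{-2}\tilde B)$-norm at most $\mathsf p$ w.h.p. Also, $24b_{k,h}\le48\beta M^{-3}\le M^{-2}$ at known states.

*(ii) $\Lambda_h\preceq4\bar\Lambda^j_h$, and hence $T_j\le b_k$ for all $k$ in phase $j$.* Fix $w$ with $\|w\|_{\bar\Lambda^0_h}=1$. Let $X_k$ and $X'_k$ be the values of $(w^T\phi)^2/v_h$ at step $h$ in the two plays of $\pi_k$, or zero if the step is not controlled. They lie in $[0,M^{-6}]$ and have the same conditional mean, which is a function of $\pi_k$. Using both parts of Lemma 11 gives $\sum X_k\le4\sum X'_k+\mathsf pM^{-6}$. A union bound over a $K^{-10}$-net proves (ii).

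The good event fails with probability at most $K^{-7}$. The per-episode and per-phase variables below have second moments at most $K$. So its complement changes each expectation by $O(1/K)$.

### B.3 Proof of Theorem 7

The running time is polynomial because every value function is evaluated only at observed successors, and every maximum is over at most $A$ actions.

Let $\Delta(\pi)=(x_{\pi^\circ}-x_\pi)^T\theta\ge0$ for $\pi\in\Pi$. By Lemmas 4(a) and 5, $\pi^\circ$ is suboptimal by at most $H/\sqrt K$. So it suffices to bound the sum of $\Delta(\pi_k)$. Define
$$F(z)=\sup_{\pi\in\Pi}\big\{(x_\pi-x_{\pi^\circ})^Tz-\tfrac14\Delta(\pi)\big\},$$
$$\varepsilon_j=F(z_j)+F(-z_j)+\sup_{\pi\in\Pi}\big\{T_j(\pi)-\tfrac14\Delta(\pi)\big\}+\tfrac1K .$$
The function $F$ is convex, Lipschitz and nonnegative, and $\varepsilon_0\le\mathsf p$.

**One episode.** Consider episode $k$ of phase $j$, and let
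$$Y_k(\pi)=(x_\pi-x_{\pi^\circ})^T\xi_k+b_k(\pi).$$
By Lemma 6, $\pi_k$ maximizes
$$24Y_k(\pi)-\Delta(\pi)+(x_\pi-x_{\pi^\circ})^Tz_{j-1}+e(\pi).$$
The last two terms together are at most $\varepsilon_{j-1}+\frac12\Delta(\pi)$ in absolute value. Hence, for every $\pi\in\Pi$,
$$Y_k(\pi)-\tfrac1{16}\Delta(\pi)+\tfrac1{48}\Delta(\pi_k)\le Y_k(\pi_k)+\tfrac1{12}\varepsilon_{j-1}.\tag{8}$$

Let $m_k=\mathbb EY_k(\pi_k)$. Each of the three quantities
$$\tfrac1{48}\mathbb E\Delta(\pi_k),\qquad\mathbb EF(\xi_k),\qquad\mathbb E\sup_\pi\big\{b_k(\pi)-\tfrac14\Delta(\pi)\big\}\tag{9}$$
is at most $m_k+\frac1{12}\mathbb E\varepsilon_{j-1}+O(1/K)$. For the first, take $\pi=\pi^\circ$ in (8). For the second, drop $b_k(\pi)\ge0$ and take the supremum. For the third, choose the maximizing policy before $\xi_k$ is drawn, so that its term in $\xi_k$ has mean zero.

**The recursion.** The policies of phase $j$ do not depend on the scores of that phase. Given the earlier phases and the trajectories of phase $j$, the noises in (7) are therefore independent. Proposition 1 gives $\mathbb E[F(z_j)+F(-z_j)]\le2\mathbb EF(\xi_k)$ for every $k$ in the phase. Together with (ii) and (9), this yields
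$$\mathbb E\varepsilon_j\le\tfrac14\mathbb E\varepsilon_{j-1}+3m_k+O(1/K).$$

Write $a_j=2^j\mathbb E\varepsilon_j$ and $G_j=\sum_{k\le2^j}m_k$. Summing over $k$ gives $a_j\le\frac12a_{j-1}+3G_j+O(1)$.

By (9), phase $j$ and its replays cost at most $96G_j+16a_{j-1}+O(1)$. We may complete the last phase, since $\Delta\ge0$. All phases together thus cost
$$O\Big(\sum_jG_j\Big)+\mathsf p.\tag{10}$$

**The collected perturbations.** Let $n=2^j$, and let $B_k$ be the matrix used to draw $\xi_k$. We have $m_k=\mathbb E[x_k^T\xi_k]+\mathbb Eb_k(\pi_k)$. By Lemma 10(b), at most $\mathsf p$ episodes have $\|x_k\|_{B_k^{-1}}>1$, and this norm never exceeds $M\sqrt H$. Lemmas 2 and 10(b) give
$$\sum_k\mathbb E[x_k^T\xi_k]\le O\Big(\sigma\sqrt{H(L+\log K)}\cdot\sqrt{n\,dH\log K}\Big)+\mathsf pM .$$

**The collected bonuses.** For allowed actions, $0\le P_hV^\circ_{h+1}\le V_h^\circ\le H$. Telescoping over the controlled steps of any $\pi\in\Pi$ gives
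$$\mathbb E\sum_h\mathbb V_hV^\circ_{h+1}\le H^2+\mathbb E\sum_h\big[(V^\circ_h)^2-(P_hV^\circ_{h+1})^2\big]\le H^2+2H\,\mathbb E\sum_h\big[V^\circ_h-P_hV^\circ_{h+1}\big]\le3H^2 .$$
So $v(\pi)\le5H^2$ by Lemma 6. By Cauchy–Schwarz and Lemma 10(b), with $\Lambda_h$ the running matrix,
$$\sum_k\mathbb Eb_k(\pi_k)\le2\beta\sqrt{\mathbb E\sum_{k,h}v_h}\ \sqrt{\mathbb E\sum_{k,h}\frac{\|\phi\|^2_{\Lambda_h^{-1}}}{v_h}}=O\big(\beta\sqrt{n\,dH^3\log K}\big).$$

Since $\sigma\ge\sqrt H$, we obtain
$$G_j\le O\big(\sigma H\sqrt{2^jd(L+\log K)\log K}\big)+\mathsf pM .$$
Substitute this into (10) and use $2^j\le K$ and $\mathsf pM\le\sqrt K$. Adding the $O(H\sqrt K)$ cost of the warm-up and of truncation completes the proof. ∎

## C Proof of Theorem 8

Use $x-x_{\rm ref}$ in place of $x$ in $\tilde B$, $B$ and $\widehat{\mathrm{Adv}}$, and denote it again by $x$. A fixed shift does not change the conditional variance in A.2, the means of the targets in A.3, or $\mathbb E[x_k^T\xi_k]$. The scores enter the analysis only through Lemma 4(b), statement (i) and (7), so it remains to restore these.

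**The estimator.** Given data and a prior $(B_0,\vartheta_0)$, the *fit* is the solution of
$$B_0(\vartheta-\vartheta_0)+\sum_ix_i\big(g(x_i^T\vartheta)-y_i\big)=0 .$$
This is a smooth, strongly convex problem. It can be solved to accuracy $K^{-10}$ in polynomial time, and that error is absorbed below.

Let $z$ be the error of the fit and $B=B_0+\sum_ix_ix_i^T$. Multiplying the equation by $z$ and using $g'\ge1$ gives
$$\|z\|_B\le\|\vartheta_0-\theta\|_{B_0}+\Big\|\sum_ix_i\eta_i\Big\|_{B^{-1}}.\tag{11}$$
Let $\tilde\theta$ be the fit of the probes with prior $(I,0)$. Lemma 4(b) then follows from Lemma 10(a).

During a phase, *set aside* every episode with $\|x_k\|_{B_k^{-1}}>1/M$, and add only $M^{-2}x_kx_k^T$ to $B$ for it. Each such episode multiplies $\det B$ by at least $1+M^{-4}$. So there are at most $\mathsf pM^4$ of them, and they add at most $\mathsf pM^5$ to $G_j$.

At the end of the phase, fit the probes and the episodes set aside with prior $(I,0)$. This gives $\theta'$, with Gram matrix $B'$, and $\|\theta'-\theta\|_{B'}\le\mathsf p$ w.h.p. Let $\hat\theta^j$ be the fit of the other episodes with prior $(M^{-2}B',\theta')$. Its Gram matrix is exactly $B$, and (11) gives $\|z_j\|_B\le\mathsf p$ w.h.p. This restores (i).

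**Linearization.** As in Li, Lu and Zhou (2017), expand $g$ around the true parameter. Let
$$Q=M^{-2}B'+\sum_kg'(x_k^T\theta)x_kx_k^T\succeq B,$$
where the sums run over the episodes not set aside. Then
$$z_j=Q^{-1}\sum_kx_k\eta_k+u,\qquad Qu=M^{-2}B'(\theta'-\theta)-\sum_kx_k\zeta_k,\qquad|\zeta_k|\le\sigma(x_k^Tz_j)^2 .$$
These episodes satisfy $|x_k^Tz_j|\le\mathsf p/M$. Hence, w.h.p.,
$$\Big\|\sum_kx_k\zeta_k\Big\|_{B^{-1}}\le\Big(\sum_k\zeta_k^2\Big)^{1/2}\le\sigma\max_k|x_k^Tz_j|\,\|z_j\|_B\le\mathsf p/M,$$
and so $\|u\|_B\le1$.

The matrix $Q$ does not depend on the scores of the phase, and $\sum_kQ^{-1}x_kx_k^TQ^{-1}\preceq B^{-1}$. Proposition 1 therefore applies, with $u$ set to zero on the failure event. The rest of Appendix B is unchanged. ∎

## D Proof of Theorem 9

Let $l=\lfloor\min\{\log_2A,(d-1)/3\}\rfloor$ and $n=\lfloor(d-1)/(3l)\rfloor$, so that $l^2n=\Omega(dL)$. The states are $1,\dots,n$ and an absorbing state $\star$. The initial state is uniform on $\{1,\dots,n\}$. The actions are $\{\pm1\}^l$, with duplicates if needed.

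Set $\phi(i,a)=e_i\otimes(1,a/\sqrt l)/\sqrt2$, and give $\star$ a coordinate of its own. An instance is given by sign vectors $w_{i,h}\in\{\pm1\}^l$.

**(a)** The state never changes, and $r_h(i,a)=\frac12+\delta\,w_{i,h}^Ta$ with $\delta=\frac\sigma2\sqrt{n/K}$. Each wrong sign in an action costs $2\delta$. Flipping one sign of $w_{i,h}$ changes the law of an episode that starts at $i$ by a KL divergence of $2\delta^2/\sigma^2=n/(2K)$.

**(b)** The reward is $1$ at $\star$ and $0$ elsewhere. At steps $h\le H/2$, state $i$ moves to $\star$ with probability $\frac1{2H}+\delta\,w_{i,h}^Ta$, where $\delta=\frac18\sqrt{n/(HK)}$. Otherwise the state does not change.

These probabilities lie in $[\frac1{4H},\frac3{4H}]$. So every policy stays at $i$ throughout with probability at least $5/8$, and each wrong sign adds at least $\frac58H\delta$ to the gap of an action. Flipping one sign gives a KL divergence of at most $32H\delta^2=n/(2K)$.

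**Both cases.** The condition on $K$ makes the instances valid. In particular, $\|\theta_h\|_2^2\le d$ and $\|\mu_h(f)\|_2^2\le(3n+1)\|f\|_\infty^2\le d\|f\|_\infty^2$.

Fix an episode, a step at which the action matters, and a coordinate. Condition on the episode starting at $i$. Each earlier episode starts at $i$ with probability $1/n$. So flipping the corresponding sign changes the law of the history up to this action by a KL divergence of at most $\frac12$. By Pinsker's inequality, the total variation distance is at most $\frac12$.

Under the two instances, the probabilities of being at $i$ and choosing the wrong sign thus sum to at least $\frac58-\frac12$. Averaged over $w$, each sign is wrong with probability at least $\frac1{16}$.

The regret is the expected sum of the gaps. It is therefore $\Omega(KHl\delta)$ in (a) and $\Omega(KH^2l\delta)$ in (b), as claimed. ∎

## E Useful Results

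**Freedman's inequality** (Freedman, 1975). If a martingale starts at zero and has increments bounded by $c$ and predictable variation at most $V$, then with probability at least $1-2e^{-t}$ its absolute value never exceeds $\sqrt{2Vt}+ct$.

**Lemma 10 (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemmas 11 and 12).** *Let $\Sigma_k=\Sigma_0+\sum_{i\le k}u_iu_i^T$ with $\Sigma_0\succ0$.*

*(a) If the $u_i$ are predictable and the $\eta_i$ are conditionally centered and $\sigma$-sub-Gaussian, then with probability at least $1-\delta$, for all $k$,*
$$\Big\|\sum_{i\le k}u_i\eta_i\Big\|^2_{\Sigma_k^{-1}}\le\sigma^2\log\frac{\det\Sigma_k}{\delta^2\det\Sigma_0}.$$

*(b) $\sum_{i\le k}\min\{1,\|u_i\|^2_{\Sigma_{i-1}^{-1}}\}\le2\log(\det\Sigma_k/\det\Sigma_0)$.*

*(c) For $i\le k$ and all $u$, $\|u\|^2_{\Sigma_i^{-1}}\le\|u\|^2_{\Sigma_k^{-1}}\det\Sigma_k/\det\Sigma_i$.*

**Lemma 11.** *Let $X_i\in[0,R]$ be adapted, with conditional means $\bar X_i$. With probability at least $1-2e^{-t}$, for all $k$,*
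$$\sum_{i\le k}X_i\le2\sum_{i\le k}\bar X_i+Rt,\qquad\sum_{i\le k}\bar X_i\le2\sum_{i\le k}X_i+2Rt .$$

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. So $\exp(\sum_i(X_i-2\bar X_i)/R)$ and $\exp(\sum_i(\bar X_i/2-X_i)/R)$ are supermartingales. Apply Ville's inequality. ∎

**Lemma 12 (Uniform Weighted Regression).** *For $i\le K$, let $\phi_i$ and $v_i$ be predictable, with $\|\phi_i\|_2\le1$ and $v_i\ge1/K$, and let $\omega_i$ be adapted. Let $\Lambda_k=\Lambda_0+\sum_{i\le k}\phi_i\phi_i^T/v_i$, where $K^{-1}I\preceq\Lambda_0\preceq KI$. Fix $\rho\ge1/K$ and a simple class of functions bounded by $R\le K$, and assume $R\|\phi_i\|_{\Lambda_{i-1}^{-1}}\le\rho v_i$ for all $i$.*

*Then w.h.p., for every $k$ and every $f$ in the class whose conditional variances satisfy $\mathrm{Var}_if\le\rho^2v_i$ for all $i\le k$,*
$$\Big\|\sum_{i\le k}\frac{\phi_i(f(\omega_i)-\mathbb E_if)}{v_i}\Big\|_{\Lambda_k^{-1}}\le\mathsf p\rho .$$

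*Proof.* Take $K^{-10}$-nets of the class and of $\{u:\|u\|_2\le\sqrt K\}$. For each pair $(f,u)$ in the nets, consider the martingale $\sum_iu^T\phi_i(f(\omega_i)-\mathbb E_if)/v_i$. Stop it just before the first $i$ with $\|u\|_{\Lambda_i}>2$ or $\mathrm{Var}_if>4\rho^2v_i$. Both conditions are predictable.

The stopped martingale has increments at most $4\rho$ and predictable variation at most $16\rho^2$. By Freedman's inequality and a union bound, w.h.p. all these martingales stay below $\mathsf p\rho$.

Now take $f$ as in the statement and $u$ with $\|u\|_{\Lambda_k}\le1$. The nearest pair in the nets has not been stopped by time $k$, and rounding changes the sum by less than $\rho$. Taking the supremum over $u$ completes the proof. ∎
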